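# Integrality of Multiindex Transportation Problems and Asteroidal Sets of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A class of multiindex transportation problems is specified by saying which subsums are fixed, which are bounded from both sides, and which carry costs; the ranges of the indices are arbitrary. We find all classes in which every feasible problem with integer bounds has an integer optimum. They are the classes without a certain asteroidal configuration of constraints, and they reduce to min-cost flows. In every other class the integer problem is NP-hard. When each index takes at least three values, a family of subsums always admits a controlled rounding if and only if it has the consecutive ones property. For a $k$-embedded family on $s$ indices, the entries can be rounded with error $O(k\log s)$ in every subsum, whatever the ranges. The order $\log s$ is attained for $k=3$.

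## 1. INTRODUCTION

Production plans, assignments and statistical tables are multiindex arrays subject to conditions on their subsums. Their entries often have to be integers, so one needs to know when this requirement changes neither feasibility nor the optimal value.

For two-sided constraints and an arbitrary cost on every entry, the answer follows from the work of Afraimovich [1]. The constraint matrices are totally unimodular exactly when the family of subsums is 2-embedded, that is, a union of two chains. In that case the problem reduces to a min-cost flow [2]. Unions of two hierarchies play a similar role in random allocation [3].

Other integral classes are known. Problems with decomposition structure can be solved by splitting a flow into cycles [4, 5]. If all constraints are equalities and there are no costs, acyclic families are handled by the gluing argument of Vorob'ev [6]. Atserias and Kolaitis [7], building on [8], proved that integer feasibility with equalities is NP-complete for all other families. In statistics, a two-index table can always be rounded together with its totals [9], whereas a three-index table sometimes cannot [10].

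These results do not say when a bad minor of the constraint matrix does any harm. Take a four-index array with bounds on the subsums indexed by $(j_1,j_2)$, $(j_2,j_3)$ and $(j_3,j_4)$. Up to renumbering, this is one of the three obstructions of [1], and its matrix has a minor of absolute value 2. Nevertheless, every feasible system of this form with integer bounds has an integer solution. Costs depending on $(j_1,j_2,j_3)$ and on $(j_2,j_3,j_4)$ preserve integrality. A cost depending on $(j_1,j_4)$ makes the integer problem NP-hard.

We therefore ask: *for which choices of fixed subsums, bounded subsums and cost-carrying subsums is an integer optimum guaranteed?* We answer this for every choice, with unrestricted index ranges. The settings of [1] and [7] are two special cases. The answer is stated through a variant of the asteroidal triples and sets of graph theory [11, 12]. The proof uses Tucker's theorem on consecutive ones [13] and the universality theorem of De Loera and Onn [14].

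Section 2 defines the classes, and Section 3 describes the reductions. Section 4 proves the criterion (Theorem 3). Section 5 applies it to rounding. There we characterize controlled rounding for each individual format with all ranges at least three (Theorem 4), and estimate the error of entrywise rounding for $k$-embedded families (Theorem 5).

## 2. MULTIINDEX TRANSPORTATION PROBLEMS

Let $V=\{1,\dots,s\}$. Index $l\in V$ takes values in a set $J_l$ of size $n_l\ge1$, and $(n_1,\dots,n_s)$ is the *format*. For $e\subseteq V$ put $E_e=\prod_{l\in e}J_l$; the set $E_\varnothing$ has one element. Elements of $E_V$ are *cells*, and a *table* is a nonnegative real function $x$ on the cells.

The *fiber* of $u\in E_e$ is the set of cells that restrict to $u$ on $e$. The sum of $x$ over this fiber is the *subsum* $x_e(u)$, and the function $x_e$ is a *margin* of $x$.

Let $H,K\subseteq2^V$, $H\ne\varnothing$, and $H_0\subseteq H$. The class $W(H,H_0,K)$ consists of the problems

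$$a_e(u)\le x_e(u)\le b_e(u),\qquad u\in E_e,\quad e\in H; \tag{1}$$

$$x\ge0; \tag{2}$$

$$\sum_{g\in K}\ \sum_{u\in E_g}c_g(u)\,x_g(u)\to\min. \tag{3}$$

Here the format is arbitrary, all coefficients are integers, $0\le a_e\le b_e$, and $a_e=b_e$ for $e\in H_0$. If $K=\varnothing$, the problem is one of feasibility. In complexity estimates $s,H,H_0,K$ are fixed, and the size of a problem is $|E_V|$ plus the length of its coefficients.

We list the indices that a subsum retains, whereas [1] lists those summed over. Thus the class $W(M)$ of [1] corresponds to $H=\{V\setminus f\mid f\in M\}$, $H_0=\varnothing$, $K=\{V\}$. Following [1], a family is *$k$-embedded* if it is a union of $k$ chains under inclusion. Passing to complements preserves this property.

## 3. REDUCTIONS

**Definition 1.** A class is *flow reducible* if there is an algorithm that uses $O(|E_V|)$ arithmetic operations and either detects infeasibility or constructs $O(1)$ min-cost flow problems with integer throughputs, such that:

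—the original problem is feasible if and only if all the flow problems are feasible;

—optimal flows can be converted into an optimal table in $O(|E_V|)$ operations, and integer flows give an integer table.

Unlike the scheme of [1], this definition does not require each variable to be the flow on an arc. Every feasible problem of a flow reducible class has an integer optimum, which can be found in polynomial time.

**Definition 2.** The *graph* $G$ of a class has vertex set $V$. Two indices are adjacent if some member of $H\cup K$ contains both. A set $C\subseteq V$ is *connected* if it is nonempty and induces a connected subgraph of $G$.

A fixed margin may split a problem into independent pieces. Let $e\in H_0$, and let $D_1,\dots,D_p$ be the components of $G-e$. Each member of $H\cup K$ is a clique. Hence it either lies in $e$, or meets exactly one $D_j$ and lies in $D_j\cup e$. The $j$th *part* of the class has index set $D_j\cup e$. It consists of the fixed margin $e$ and those members of $H$, $H_0$ and $K$ that meet $D_j$. The next lemma is the usual gluing argument [6, 7].

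**Lemma 1.** *If all parts with respect to some $e\in H_0$ are flow reducible, then so is the class.*

**Proof.** The margin $x_e=a_e$ is prescribed. Constraints on subsets of $e$ can therefore be checked directly, and costs on subsets of $e$ are constant. If $p=0$, nothing else remains.

Otherwise, the margins of a feasible table on the sets $D_j\cup e$ are feasible for the parts. Conversely, let $x^1,\dots,x^p$ be feasible for the parts. For each $u\in E_e$, the slices of $x^1$ and $x^2$ over $u$ are nonnegative vectors with the same sum. The northwest corner rule gives a nonnegative matrix with these vectors as row and column sums, and it is integer if they are.

Together these matrices form a table on $D_1\cup D_2\cup e$ with margins $x^1$ and $x^2$. Attach $x^3,\dots,x^p$ in the same way. Up to a constant, the cost of the resulting table is the sum of the costs of the $x^j$. ∎

## 4. REDUCIBILITY CONDITIONS

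**Definition 3.** An *asteroid* of order $k\ge3$ consists of sets $e_1,\dots,e_k\in H$ and connected sets $C_1,\dots,C_k\subseteq V$ such that

$$C_i\cap e_j=\varnothing\quad\text{if and only if}\quad i=j. \tag{4}$$

The sets $C_i$ may overlap. A set $e\in H_0$ *pins* the asteroid if it meets every $C_i$. An asteroid is *loose* if no member of $H_0$ pins it.

We use two known results.

**Theorem 1** (Tucker [13]). *Let $\mathcal F$ be a family of subsets of a finite set. Suppose that no ordering of this set makes all members of $\mathcal F$ intervals. Then there are three elements such that any two of them are joined by a sequence of members of $\mathcal F$, with successive members intersecting, none of which contains the third element.*

A *line-sum system* of dimension $k$ describes the nonnegative arrays on a product $\Omega_1\times\dots\times\Omega_k$ with prescribed integer sums along all axis-parallel lines. One polytope *represents* another if erasing some coordinates maps the first bijectively onto the second, and also gives a bijection between their integer points.

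**Theorem 2** (De Loera and Onn [14]). *Given a polytope $\{y\ge0\mid Ay=b\}$ with integer $A$ and $b$, one can construct in polynomial time a line-sum system of dimension 3 whose solution set represents it.*

The same holds in every fixed dimension $k\ge3$, by a standard lifting (cf. [7]). Let $U$ be the largest line sum, and replace an array $z$ by an array with two slices, $z$ and $U-z$. Prescribe the sum $U$ on lines in the new direction, the old sums in the first slice, and the complementary sums in the second.

The network in the next lemma encodes cells by paths, as in [4, 5]. The task is to show that all constraints and costs fit on it.

**Lemma 2.** *A class with no asteroid of order 3 is flow reducible. Moreover, its family $H$ can be ordered so that the sets containing any given index are consecutive.*

**Proof.** For a connected set $C$, let $T(C)=\{e\in H\mid e\cap C\ne\varnothing\}$. If $T(C)$ and $T(C')$ intersect, then $C\cup C'$ is connected and $T(C\cup C')=T(C)\cup T(C')$. Thus three elements as in Theorem 1, for the family of all $T(C)$, would give an asteroid of order 3.

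Consequently there is an ordering $e_1,\dots,e_m$ of $H$ in which every $T(C)$ is an interval. One-element sets $C$ give the second assertion. Put $e_0=e_{m+1}=\varnothing$ and $Z=e_1\cup\dots\cup e_m$.

*Placing the costs.* Let $D$ be a component of $G-Z$, and let $S(D)\subseteq Z$ be its set of neighbors. The terms of (3) with $g\cap D\ne\varnothing$ involve only indices in $D\cup S(D)$, and no constraint involves $D$. We may therefore minimize the sum of the corresponding $c_g$ over the values of the indices in $D$, recording a minimizer.

This gives an equivalent problem on $E_Z$. The cost of a cell is now a sum of functions, each depending on a set $S$ of indices. Here $S$ is either a member of $K$ contained in $Z$, or one of the sets $S(D)$.

We claim that each such $S$ lies in some $e_i\cup e_{i+1}$. For $l\in S$, consider the interval

$$I_l=\{i\in\{0,\dots,m\}\mid l\in e_i\cup e_{i+1}\}.$$

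For $l,l'\in S$, the set $\{l,l'\}$ is connected in the first case, and $\{l,l'\}\cup D$ is connected in the second. No member of $H$ meets $D$, so in both cases $T(\{l\})\cup T(\{l'\})$ is an interval. It follows that $I_l\cap I_{l'}\ne\varnothing$. Pairwise intersecting intervals have a common point, which proves the claim.

Hence the cost of a cell $v\in E_Z$ can be written as $\sum_{i=0}^m\gamma_i(v|_{e_i\cup e_{i+1}})$.

*The network.* For $0\le i\le m+1$ and $u\in E_{e_i}$, create an arc $(i,u)$ of cost zero, with its own two endpoints. For $1\le i\le m$, give it the throughputs $a_{e_i}(u)$ and $b_{e_i}(u)$. For $0\le i\le m$ and $v\in E_{e_i\cup e_{i+1}}$, join the head of $(i,v|_{e_i})$ to the tail of $(i+1,v|_{e_{i+1}})$ by an arc of cost $\gamma_i(v)$. Add a return arc of cost zero from the last layer to the first. All unspecified throughputs are $0$ and $\sum_u b_{e_1}(u)$. There are $O(|E_V|)$ arcs.

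A path through the layers selects tuples $u_i\in E_{e_i}$ such that successive tuples agree on their common indices. Each index occupies consecutive layers, so these paths correspond bijectively to the cells of $E_Z$, with the same costs.

A feasible table thus gives a feasible circulation of the same cost. Conversely, remove the return arc from a feasible circulation and decompose the rest into paths. This gives a feasible table of the same cost, which is integer if the circulation is. Each extracted path has bounded length and exhausts an arc, so the decomposition takes $O(|E_V|)$ operations. ∎

**Lemma 3.** *A class with no loose asteroid is flow reducible.*

**Proof.** We use induction on $|V|+|H|$. Call $e\in H_0$ *terminal* if $V\setminus e$ is connected and meets every other member of $H$. There are two cases.

(1) Some $e\in H_0$ is not terminal. Then each part with respect to $e$ has a smaller value of $|V|+|H|$.

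Suppose that the part on $D_j\cup e$ has a loose asteroid. Its graph is a subgraph of $G$, so this is also an asteroid of the whole class. The fixed margins of the part, including $e$, do not pin it. Any other $e'\in H_0$ satisfies $e'\cap(D_j\cup e)\subseteq e$, and hence does not pin it either. This contradicts the hypothesis.

All parts are therefore flow reducible by induction, and Lemma 1 applies.

(2) Every member of $H_0$ is terminal. Suppose that an asteroid exists. Its sets $e_i$ are distinct, so we can choose one of largest order $k$. By hypothesis, some $e\in H_0$ pins it. By (4), $e$ differs from all the $e_i$.

Put $e_{k+1}=e$ and $C_{k+1}=V\setminus e$. The set $e_{k+1}$ meets $C_1,\dots,C_k$. Since $e$ is terminal, $C_{k+1}$ is connected and meets $e_1,\dots,e_k$. We obtain an asteroid of order $k+1$, a contradiction. So there are no asteroids, and Lemma 2 applies. ∎

**Lemma 4.** *Suppose that a class has a loose asteroid. Given a polytope $\{y\ge0\mid Ay=b\}$ with integer data, one can construct in polynomial time a problem of the class with nonnegative costs whose feasible tables of cost zero represent this polytope.*

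**Proof.** Let the asteroid have order $k$. Represent the polytope by a line-sum system on $\Omega=\Omega_1\times\dots\times\Omega_k$. Put

$$J_l=\prod_{i:\ l\in C_i}\Omega_i,\qquad \iota(\omega)_l=(\omega_i)_{i:\ l\in C_i}\quad(\omega\in\Omega). \tag{5}$$

Thus each index in $C_i$ stores a copy of the $i$th coordinate. The map $\iota:\Omega\to E_V$ is injective, and $|E_V|\le|\Omega|^s$.

For $g\in H\cup K$, call $u\in E_g$ *coherent* if, for each $i$, all copies of the $i$th coordinate in $u$ agree. Coherent tuples correspond to the tuples $(\omega_i)_{i\in I(g)}$, where $I(g)=\{i\mid g\cap C_i\ne\varnothing\}$. Choose the coefficients as follows.

—For $g\in K$, incoherent tuples cost 1 and coherent tuples cost 0.

—For $g\in H$, the subsums of incoherent tuples are fixed at 0.

—For $g\in H_0\cup\{e_1,\dots,e_k\}$, there is an $i\notin I(g)$, by looseness or by (4). Summing the prescribed line sums in direction $i$ gives a margin on $I(g)$. Fix the subsums of coherent tuples at these values. For $g=e_j$ they are exactly the line sums in direction $j$.

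—For every other $g\in H$, the subsums of coherent tuples lie between 0 and the total of the line sums in direction 1.

A solution of the line-sum system, placed on $\iota(\Omega)$ and extended by zero, is a feasible table of cost zero.

Conversely, take a cell in the support of a feasible table of cost zero. Its restriction to every member of $H\cup K$ is coherent. So adjacent indices of $C_i$ store the same $i$th coordinate. Since each $C_i$ is connected, the cell belongs to $\iota(\Omega)$. The constraints for $e_1,\dots,e_k$ now say that the table solves the line-sum system. ∎

*Remark.* An index outside all the $C_i$ has one value in (5). If $n_l\ge2$ is required, as in [1], add a second value and declare the tuples using it incoherent. Indices that occur in no member of $H\cup K$ can be summed out. The next theorem therefore holds under either convention.

**Theorem 3.** *For every class $W(H,H_0,K)$ the following conditions are equivalent:*

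(a) *there is no loose asteroid;*

(b) *the class is flow reducible;*

(c) *every feasible problem of the class has an integer optimal solution.*

*If they fail, it is NP-complete to decide whether a problem of the class has an integer feasible table of cost at most zero. Moreover, for each integer $q\ge2$, some problem of the class then has a unique optimal solution, with an entry equal to $1/q$.*

**Proof.** Lemma 3 gives (a)⇒(b), and integrality of min-cost flows gives (b)⇒(c).

Let a loose asteroid exist. Lemma 4, applied to $\{y\ge0\mid qy=1\}$, proves the last assertion and shows that (c) fails. Applied to the polytope $\{y\ge0\mid Ay=\mathbf 1\}$ of an exact cover instance, it proves NP-hardness. An integer feasible table is a certificate of polynomial size. ∎

**Corollary 1** (cf. [1]). *The class $W(H,\varnothing,\{V\})$ satisfies conditions* (a)–(c) *if and only if $H$ is 2-embedded.*

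**Proof.** By (4), the sets $e_i$ of an asteroid are pairwise incomparable. Here $G$ is complete, so any three pairwise incomparable sets form an asteroid with $C_i=V\setminus e_i$. It remains to apply Dilworth's theorem, or [1, Theorem 3]. ∎

**Definition 4.** A family $H$ is *consecutive* if it can be ordered so that the sets containing any given index form an interval. This is the consecutive ones property of its incidence matrix.

**Corollary 2.** *If $H$ is consecutive, every feasible system* (1), (2) *with integer bounds has an integer solution. Otherwise this fails, and integer feasibility is NP-complete.*

**Proof.** Take $H_0=K=\varnothing$ in Theorem 3. If there is no asteroid, $H$ is consecutive by Lemma 2. Conversely, adjacent indices share a member of $H$. Hence in a consecutive order $T(C)$ is an interval for every connected $C$, and the middle one of any three sets violates (4). ∎

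The choice of fixed margins matters. Writing sets as words, let $H=\{1,2,3,14,24,34\}$ and $K=\varnothing$. If the margins $1,2,3$ are the fixed ones, they form a loose asteroid, and integer feasibility is NP-complete. If instead the margin $14$ is fixed, the class splits into two consecutive parts and is flow reducible.

## 5. ROUNDING OF MULTIINDEX TABLES

**Definition 5.** A *controlled rounding* of a table $x$ with respect to $H$ is an integer table $y$ such that $\lfloor x_e(u)\rfloor\le y_e(u)\le\lceil x_e(u)\rceil$ for all $e\in H$ and $u\in E_e$. Control of individual entries is imposed by including $V$ in $H$.

Corollary 2 concerns all formats at once. The same criterion holds for each format without short ranges.

**Theorem 4.** *Fix a format with $n_l\ge3$ for all $l$. Every table of this format has a controlled rounding with respect to $H$ if and only if $H$ is consecutive.*

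**Proof.** Sufficiency follows from Corollary 2.

For necessity we use the forbidden configuration form of Tucker's theorem [13]. If $H$ is not consecutive, there is a set $V'\subseteq V$ whose intersections with some members of $H$ form one of the following families. Letters denote distinct indices, and $t\ge1$.

I. $ab,\ bc_1,\ c_1c_2,\ \dots,\ c_{t-1}c_t,\ c_ta$.

II. $ab,\ bc,\ abcd_1,\ bcd_1d_2,\ \dots,\ bcd_{t-1}d_t,\ cd_t$.

III. $a,\ b,\ abc_1,\ bc_1c_2,\ \dots,\ bc_{t-1}c_t,\ c_t$.

IV. $a,\ b,\ c,\ ad,\ bd,\ cd$.

V. $ac,\ bc,\ d,\ acd,\ bcd$.

Number the values of each index from 0. On the support of $x$, let the indices outside $V'$ equal 0, and let all subscripted indices equal one another. A controlled rounding $y$ preserves zero subsums. Hence $y_{V'}$ is a controlled rounding of $x_{V'}$ for the displayed family, and the subscripted indices also agree on its support. It is therefore enough to treat $V=V'$ and $t=1$.

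Let $x$ equal $1/2$ on the cells listed below and 0 elsewhere. Coordinates are written in alphabetical order.

| Family | Cells in cyclic order | Fibers containing successive pairs |
|---|---|---|
| I | 000, 100, 110, 111, 211, 221, 222, 022, 002 | the lines through these pairs |
| II | 0100, 0110, 0010, 0001, 1000 | $ab=01$, $cd=10$, $ab=00$, $bc=00$, $cd=00$ |
| III | 100, 010, 001 | $c=0$, $a=0$, $b=0$ |
| IV | 1000, 0101, 0012 | $c=0$, $a=0$, $b=0$ |
| V | 0100, 0001, 1002, 0012, 0010 | $ac=00$, $bc=00$, $d=2$, $ac=01$, $d=0$ |

Rows II and III come from two of the minors in [1, Lemma 2]. Each indicated fiber contains exactly two listed cells, so its sum in $y$ must be 1. We check that $y$ vanishes on its other cells.

In cases II and III, every unlisted cell is itself a zero fiber. In case IV, the zero subsums on $ad$, $bd$, $cd$ exclude all unlisted cells. In case V, the listed cells have distinct values of $cd$, so the zero subsums on $acd$ and $bcd$ do the same.

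In case I, cells with a coordinate greater than 2 lie on zero lines. On the remaining cells, the map $(a,b,c)\mapsto(c+1\bmod 3,\,a,\,b)$ permutes the lines and shifts the list by one place. So it suffices to check the line $bc=00$. Its third cell, 200, lies on the zero line $ac=20$.

In every case, successive listed cells have values of $y$ adding up to 1. The number of listed cells is odd, so $y$ cannot be integer. ∎

*Remark.* The bound 3 cannot be replaced by 2. For the format $2\times2\times2$ and the nonconsecutive family $ab,bc,ca$, the constraint matrix is the incidence matrix of the cube graph. This graph is bipartite, so the matrix is totally unimodular.

We now require every entry to be rounded to an adjacent integer and ask how large the errors in the subsums must be.

**Definition 6.** Let $\delta(H)$ be the supremum, over all formats and tables $x$, of

$$\min_y\ \max_{e\in H,\ u\in E_e}|y_e(u)-x_e(u)|,$$

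where $y$ ranges over the integer tables with $\lfloor x\rfloor\le y\le\lceil x\rceil$.

For a $k$-embedded family, the method of Beck and Fiala [15] gives error at most $|H|$. The theorem of Bohus on $k$ permutations [16] gives $O(k\log|E_V|)$. Both estimates can be of order $ks$, and the second grows with the format. We use the same kind of iterated rounding, with a different rule for dropping constraints.

**Theorem 5.** *Let $k$ be the least number for which a nonempty family $H\subseteq2^V$ is $k$-embedded. Then*

$$\frac{\sqrt k}{8}\le\delta(H)\le(2k-1)\lceil\log_2(s+1)\rceil. \tag{6}$$

*For rational data, a rounding within the upper bound can be found in polynomial time without increasing a given linear cost. For each $s=3^{t+1}$, $t\ge1$, there is a 3-embedded family with $\delta(H)\ge c\log s$, where $c>0$ is an absolute constant.*

**Proof.** *Upper bound.* The entries will change by less than 1, so we may omit $V$ from $H$. Each of the $k$ chains then has the form $e_1\subset\dots\subset e_d$ with $d\le s$.

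The fibers of a chain form a rooted forest, with the fibers of $e_p$ on level $p$. Define the *rank* of a node on level $p$ as the exponent of 2 in $p$. Ranks lie between 0 and $L-1$, where $L=\lceil\log_2(s+1)\rceil$. Between two levels of equal rank there is a level of higher rank.

We modify $x$ in steps. A cell is *free* while its value is fractional; after that its value is kept. A node $P$ is *released* if one of the following holds:

(i) $P$ contains fewer than $2k$ free cells;

(ii) $P$ has an ancestor or descendant $Q$ of higher rank, released or not, such that $P\triangle Q$ contains fewer than $2k$ free cells.

The other nodes are *active*. A released node stays released.

Let there be $\varphi>0$ free cells. Two comparable active nodes differ by at least $2k$ free cells. Indeed, otherwise (ii) would release the one of lower rank. If their ranks were equal, a node of higher rank between them would release both.

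Consider the forest formed by the active nodes of one chain. Assign to each leaf its free cells. Assign to each node with exactly one child its free cells outside that child. The assigned sets are disjoint and have size at least $2k$, so there are at most $\varphi/(2k)$ such nodes. In a nonempty forest, the nodes with several children are fewer than the leaves. Thus each chain has fewer than $\varphi/k$ active nodes, and all chains together have fewer than $\varphi$.

Now consider the polytope in which free entries lie between their floors and ceilings, other entries are fixed, and active sums keep their initial values. It contains the current table. Pass to a vertex of minimum cost. There are fewer equations than free entries, so at least one free entry becomes integer. After at most $|E_V|$ such linear programs, the table is integer and its cost has not increased.

Let $\operatorname{osc}(P)$ be the difference between the largest and smallest sums over $P$ during the process. This sum is constant until $P$ is released, and each entry stays in an interval of length 1. Release by (i) therefore gives $\operatorname{osc}(P)\le2k-1$. Release by (ii) gives

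$$\operatorname{osc}(P)\le\operatorname{osc}(Q)+2k-1.$$

Downward induction on the rank yields $\operatorname{osc}(P)\le(2k-1)L$.

*Lower bound in* (6). For $k=1$, take a table with a single nonzero entry $1/2$. For $k\ge2$, Dilworth's theorem gives pairwise incomparable $e_1,\dots,e_k\in H$. Use (5) with $C_i=V\setminus e_i$ and $|\Omega_i|=k$. The fibers of $e_j$ that meet $\iota(\Omega)$ cut out the lines in direction $j$.

We apply the determinant argument of [17]. Let $A$ be the line–point incidence matrix of $\Omega$, which is square of order $N=k^k$. The matrix $A^{\mathsf T}A$ is a sum of $k$ commuting symmetric matrices with eigenvalues 0 and $k$. Its kernel has dimension $(k-1)^k\le N/2$. So it has rank $r\ge N/2$, and its nonzero eigenvalues are at least $k$.

By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $A$ add up to at least $k^r$. There are at most $4^N\le16^r$ such minors. Hence some $r\times r$ submatrix $B$ has $|\det B|\ge(\sqrt k/4)^r$.

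Consider tables supported on the cells that index the columns of $B$, and write $\delta=\delta(H)$. For every $z\in[0,1]^r$ there is a $y\in\{0,1\}^r$ with $\|B(z-y)\|_\infty\le\delta$. The integer translates of $B^{-1}[-\delta,\delta]^r$ thus cover $\mathbb R^r$. Comparing volumes gives $(2\delta)^r\ge|\det B|$, and so $\delta\ge\sqrt k/8$.

*Three chains.* Newman, Neiman and Nikolov [18] constructed three orderings of $n=3^t$ objects such that every assignment of signs has a prefix sum of absolute value $\Omega(t)$ in one of the orderings.

Take $s=3n$ binary indices $(i,p)$, where $1\le i\le3$ and $1\le p\le n$. Represent an object by the cell whose $(i,p)$ coordinate is 1 exactly when the object has position $p$ in ordering $i$. The sets $e_{i,q}=\{(i,p)\mid p>q\}$, $1\le q\le n$, form three chains. The objects in the fiber of the zero tuple of $e_{i,q}$ are the first $q$ objects of ordering $i$.

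Put $x=1/2$ on these $n$ cells and 0 elsewhere. A rounding is then an assignment of signs, and its error on such a fiber is half the absolute value of the prefix sum. Therefore $\delta(H)=\Omega(t)$. ∎

**Corollary 3.** *If $H$ is $k$-embedded and problem* (1)–(3) *is feasible, one can find in polynomial time an integer table whose cost is at most the optimum of* (1)–(3) *and which violates each constraint* (1) *by at most $(2k-1)\lceil\log_2(s+1)\rceil$.*

**Proof.** Apply Theorem 5 to an optimal solution. ∎

## 6. CONCLUSION

With unrestricted index ranges, one condition decides the behavior of every class defined by fixed, bounded and cost-carrying subsums. Without a loose asteroid, the class reduces to a bounded number of min-cost flow problems and has integer optima. With a loose asteroid, its zero-cost solutions represent arbitrary rational polytopes in standard form, and the integer problem is NP-hard. When no margin is required to be fixed, the condition becomes 2-embeddedness for arbitrary costs and the consecutive ones property for feasibility.

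For families of three or more chains, exact rounding of both entries and subsums can fail. For each fixed $k\ge3$, the worst error over $k$-embedded families on $s$ indices has order $\log s$.

Two questions are not settled here. One is to extend Theorem 4 to formats with two-valued indices. The other is to bound the rounding error in terms of the largest order of an asteroid when individual entries are not controlled.
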